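\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[a4paper,margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{as}{Assumption}
\newtheorem{alg}{Algorithm}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\TK}{\mathcal{T}}
\newcommand{\TX}{\mathcal{T}_{\bf x}}
\newcommand{\LK}{\mathcal{L}}
\newcommand{\IK}{\mathcal{S}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\me}{\mathrm{e}}
\newcommand{\mi}{\mathrm{i}}
\newcommand{\bpi}{\bm{\pi}}

\begin{document}
\title{Kernel Conjugate Gradient Methods in Finite Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how rounding errors affect kernel conjugate gradient methods (KCGM), with or without random projections, for least-squares regression over a Hilbert space. Let $\zeta$ and $\gamma$ be the regularity and capacity exponents, and let the recurrence be run with $\ell\geq C\log n$ digits. We prove that, with early stopping and a budget of $t$ iterations, the $L^2$ error is at most of order
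$$ n^{-\zeta/(2\zeta+\gamma)}+\big(t^{2}\min(t,\ell)^{1/\gamma}\big)^{-\zeta}, $$
whatever the rounding errors are. Thus the computed estimator keeps the minimax rate after orthogonality is lost. For independent Gaussian rounding errors we prove a lower bound of the same order, for every input distribution with regularly spaced eigenvalues. In that setting the stopping time has order $d^{1/(1+2\gamma)}+(d/\ell)^{1/(2\gamma)}$ for every target, where $d$ is the effective dimension. As a corollary, sketched KCGM with logarithmic precision can need an arbitrarily high power of the sketch dimension in iterations.
\end{abstract}

\section{Introduction}
Let $H$ be a separable Hilbert space and $\rho$ an unknown probability measure on $H\times\mR$. From $n$ independent draws $(x_i,y_i)$ of $\rho$, we look for $\omega\in H$ with a small expected risk
$$\int_{H\times\mR}(\la\omega,x\ra-y)^2\,d\rho(x,y).$$
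Regression with a reproducing kernel is the case where $x$ is a feature vector.

Kernel conjugate gradient methods (KCGM) minimize the residual of the normal equation over Krylov subspaces and regularize by stopping early \cite{BK10,BK16}. Lin and Cevher \cite{LC} run KCGM on a random subspace of dimension $m$. They show that a discrepancy rule gives the minimax rate and that, for moderately smooth targets, $m$ may be as small as the effective dimension. Their bound $O(m^3)$ on the cost of the iteration uses the fact that conjugate gradients end within $m$ steps.

These results concern exact arithmetic, and their proofs rest on orthogonality. On a computer, orthogonality is lost once a leading eigenvalue has been resolved \cite{P80}, which happens early when the spectrum decays fast. From then on, the computed iterates need not be close to the ones that the theory describes. This leaves two questions. Is the computed estimator still statistically optimal? How many iterations does it take?

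In this paper we answer both. With $\ell$ digits of precision, $t$ iterations act like a regularization parameter
\begin{equation}\label{eq:Lambda}
\Lambda_t=t^{-2}(t\wedge\ell)^{-1/\gamma},
\end{equation}
where $\gamma$ is the capacity exponent. In words, exact KCGM removes about $t$ leading eigenvalues from the problem, while computed KCGM removes about $t\wedge\ell$. We prove the upper bound for arbitrary rounding errors and the lower bound for Gaussian rounding errors. They agree up to constants, with no logarithmic gap, in the whole scale of norms used in \cite{LC}.

Hence $O(\log n)$ digits preserve the minimax rate and the stopping rule. They do not preserve the iteration count, which grows by a power of $n$. For $\gamma<1/2$ the count exceeds the sketch dimension by a polynomial factor.

\paragraph{Related Works}
The regularizing property of conjugate gradients goes back to Nemirovskii \cite{Nem}; see \cite{Hanke,EHN}. Statistical versions are in \cite{BK10,BK16,LC,HR,BCT}, and random projections for ridge regression are studied in \cite{YPW,RCR}. These analyses assume exact arithmetic. In that setting the exponent $2+1/\gamma$ in \eqref{eq:Lambda} is known for deterministic problems \cite[Chapter 7]{EHN}. Velikanov and Yarotsky \cite{VY} prove that it is tight, and report that numerical errors spoil it in practice.

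The rounding error analysis of the Lanczos recurrence is due to Paige \cite{P76,P80}. Greenbaum \cite{Gre} showed that a perturbed recurrence is an exact one for a larger matrix whose eigenvalues cluster around the original ones; see \cite{Chen,Kny1,Kny2} for recent forms of this theorem. We use it as a tool. Musco, Musco and Sidford \cite{MMS} give spectra with condition number $\kappa$ on which Greenbaum's bound cannot certify fewer than order $\kappa^{1/5}$ iterations. They expect the exponent $1/2$, and ask whether the algorithm itself is that slow. For kernel regression, where $\kappa$ corresponds to the inverse of the optimal regularization parameter, we show that the algorithm with Gaussian errors and logarithmic precision takes order $\kappa^{1/2}\ell^{-1/(2\gamma)}$ iterations. To our knowledge, neither learning rates nor sharp iteration counts were available for KCGM with rounding errors.

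\paragraph{Organization}
Section \ref{sec:learning} describes the algorithm and the two models of rounding. Section \ref{sec:main} gives the assumptions and the main results. They are proved in Section \ref{sec:proof}, with two auxiliary lemmas deferred to the Appendix.

\section{Learning with Kernel Conjugate Gradient Methods in Finite Precision}\label{sec:learning}

\subsection{Notations and Auxiliary Operators}
We scale the inputs so that $\|x\|\le1$ almost surely. Let $\rho_X$ be the law of $x$, $\|\cdot\|_\rho$ the norm of $L^2_{\rho_X}$, and $f_\rho(x)=\mE[y|x]$. Define $\IK:H\to L^2_{\rho_X}$ by $\IK\omega=\la\omega,\cdot\ra$, and put
$$\TK=\IK^*\IK,\qquad \LK=\IK\IK^*,\qquad \TX=\frac1n\sum_{i=1}^n x_i\otimes x_i .$$
The target $f_H$ is the projection of $f_\rho$ onto the closed range of $\IK$. For $a\in[0,1/2]$ we have $\|\LK^{-a}\IK\omega\|_\rho=\|\TK^{1/2-a}\omega\|$, where $\TK^0$ is the projection onto the closed range of $\TK$.

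Let $S$ be a subspace of $\mathrm{span}\{x_1,\dots,x_n\}$, chosen from the inputs and from auxiliary randomness without looking at the outputs. Let $P$ be the orthogonal projection onto $S$. This covers randomized sketches and Nystr\"om subsampling, and the full span gives classical KCGM. The projected normal equation is $A\omega=b$ on $S$, with
$$A=P\TX P|_S,\qquad b=\frac1n\sum_{i=1}^n y_iPx_i .$$
In orthonormal coordinates these are the matrix $\tilde{\bf K}$ and the vector $\bf b$ of \cite{LC}. We denote by $\xi_1\ge\xi_2\ge\cdots$ the eigenvalues of $A$, and by $F_u$ its spectral projection on $[0,u]$. We write $A_u=A+uI$ and $\TK_u=\TK+uI$.

\subsection{Kernel Conjugate Gradient Methods with Rounding Errors}
We use the Lanczos form of the method \cite{PS}.

\begin{alg}[Projected-KCGM]\label{alg}
Let $q_0=0$, $\beta_0=\|b\|$ and $q_1=b/\beta_0$. For $j\ge1$ compute
\begin{equation}\label{eq:lanczos}
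w_j=Aq_j-\beta_{j-1}q_{j-1},\quad \alpha_j=\la w_j,q_j\ra,\quad \beta_j=\|w_j-\alpha_jq_j\|,\quad q_{j+1}=\frac{w_j-\alpha_jq_j}{\beta_j}.
\end{equation}
Let $Q_t=[q_1,\dots,q_t]$. Let $J_t$ be the symmetric tridiagonal matrix with diagonal $\alpha_1,\dots,\alpha_t$ and off-diagonal $\beta_1,\dots,\beta_{t-1}$, and let $\bar J_t$ be $J_t$ with the row $\beta_te_t^\top$ appended. Set $\omega_0=0$, $r_0=\beta_0$ and
$${\bf c}_t=\operatorname*{arg\,min}_{{\bf c}\in\mR^t}\|\beta_0e_1-\bar J_t{\bf c}\|,\qquad r_t=\|\beta_0e_1-\bar J_t{\bf c}_t\|,\qquad \omega_t=Q_t{\bf c}_t .$$
\end{alg}

In exact arithmetic $\omega_t$ minimizes $\|A\omega-b\|$ over the $t$-th Krylov subspace, so it is the estimator of \cite{LC}. We consider two models for errors in \eqref{eq:lanczos}.

\paragraph{Arbitrary errors.} An \emph{$\eps$-run} is any sequence of $q_j\in S$, $\alpha_j\in\mR$ and $\beta_j>0$ with $q_0=0$, $\|\beta_0q_1-b\|\le\eps$ and, for $1\le j\le n+2$,
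\begin{equation}\label{eq:run}
\begin{gathered}
\|\beta_jq_{j+1}-(A-\alpha_j)q_j+\beta_{j-1}q_{j-1}\|\le\eps,\qquad \big|\|q_j\|-1\big|\le\eps,\\
\beta_j|\la q_j,q_{j+1}\ra|\le\eps,\qquad |\alpha_j|,\beta_j\le4n .
\end{gathered}
\end{equation}
Its precision is $\ell=\log(1/\eps)$. These are the local relations that Paige \cite{P76} derived for floating-point arithmetic, with $\eps$ equal to the unit roundoff times a polynomial in the dimension. They also absorb small errors in $A$ and $b$. Nothing is assumed on $\la q_i,q_j\ra$ for $|i-j|\ge2$. A vanishing $\beta_j$ may be replaced by a tiny positive number.

\paragraph{Gaussian errors.} A \emph{Gaussian run} starts exactly and replaces the first three formulas in \eqref{eq:lanczos} by
\begin{equation}\label{eq:gauss}
w_j=Aq_j-\beta_{j-1}q_{j-1}+f_j,\qquad \alpha_j=\la w_j,q_j\ra+\chi_j,\qquad \beta_j=\me^{\chi_j'}\|w_j-\alpha_jq_j\| .
\end{equation}
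Here $\chi_j$, $\chi_j'$ and the coordinates of $f_j\in S$ are independent $N(0,\sigma^2)$ variables, independent of $(A,b)$ and of the data. Its precision is $\ell=\log(1/\sigma)$.

\medskip
In both models ${\bf c}_t$, $r_t$ and $\omega_t$ are defined from the perturbed quantities as in Algorithm \ref{alg}. We treat this last step as exact. Up to the stopping time we shall see that $J_t\succeq n^{-1}I$, so the small least-squares problem is polynomially conditioned.

\section{Main Results}\label{sec:main}

\subsection{Assumptions}
The first three assumptions are those of \cite{LC}.

\begin{as}\label{as:noise}
For some $M_1,M_2,M_3>0$, we have $\mE[|y|^k\,|\,x]\le\frac12k!M_1^{k-2}M_2^2$ almost surely for all integers $k\ge2$, and $\mE[(f_H(x)-f_\rho(x))^2x\otimes x]\preceq M_3^2\TK$.
\end{as}
\begin{as}\label{as:source}
For some $\zeta,R>0$, we have $f_H=\LK^\zeta g$ with $\|g\|_\rho\le R$.
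\end{as}
\begin{as}\label{as:cap}
For some $\gamma\in(0,1]$ and $c_\gamma>0$, we have $\mathcal N(u):=\tr(\TK\TK_u^{-1})\le c_\gamma u^{-\gamma}$ for all $u>0$.
\end{as}

The next two are used only for lower bounds.

\begin{as}\label{as:spacing}
We have $\gamma<1$. For some $c_*\in(0,1)$, the interval $[u,(1+h)u]$ contains at least $c_*hu^{-\gamma}$ eigenvalues of $\TK$ whenever $u>0$ and $u^\gamma/c_*\le h\le1$.
\end{as}
\begin{as}\label{as:gauss}
The noise $y-f_\rho(x)$ is $N(0,\varsigma^2)$ with $\varsigma>0$, and is independent of $x$.
\end{as}

Assumption \ref{as:spacing} holds if $\gamma<1$ and $\lambda_i(\TK)^{-\gamma}=ci+O(1)$ for some $c>0$. With uniform inputs on $[0,1]$, this includes the periodic spline kernels and the kernel $1+\min(x,x')$ of the simulations in \cite{LC}.

Throughout, $2\zeta+\gamma>1$, $a\in[0,\zeta\wedge\frac12]$ and $\delta\in(0,1/4)$. We put
$$\lambda=n^{-\frac1{2\zeta+\gamma}},\qquad d=\lambda^{-\gamma},\qquad t_\star=d^{\frac1{1+2\gamma}}\vee(d/\ell)^{\frac1{2\gamma}} .$$
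Thus $d$ bounds the effective dimension $\mathcal N(\lambda)$ up to a constant, and $\Lambda_{t_\star}=\lambda$. As in \cite{LC}, we require of the projection that
\begin{equation}\label{eq:proj}
\mP\Big(\|(I-P)\TK^{1/2}\|^2>C_P\lambda^{\frac{(1\vee\zeta)-a}{1-a}}\Big)\le\delta,
\end{equation}
and we stop at
\begin{equation}\label{eq:stop}
\hat t=\min\{t\ge0:\ r_t\le\tau\lambda^{\zeta+1/2}\}.
\end{equation}

\emph{In all statements, $\tau\ge\tau_0$ is fixed, $n\ge n_0$ and $\ell\ge C_0\log n$}, for sufficiently large constants $\tau_0,n_0,C_0$. Constants, including those hidden in $\lesssim$ and $\asymp$, may depend on $\delta$, $C_P$, $\|\TK\|$ and the parameters in the assumptions. All but $\tau_0$ may also depend on $\tau$. None depends on $n$, $t$ or $\ell$.

\subsection{General Results for Arbitrary Rounding Errors}

\begin{thm}\label{thm:upper}
Under Assumptions \ref{as:noise}--\ref{as:cap} and \eqref{eq:proj}, the following holds with probability at least $1-2\delta$. Every $\eps$-run has $\hat t\le\lceil t_\star\rceil$ and, for all $t\ge1$,
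\begin{equation}\label{eq:upper}
\|\LK^{-a}(\IK\omega_{t\wedge\hat t}-f_H)\|_\rho\lesssim n^{-\frac{\zeta-a}{2\zeta+\gamma}}+\big(t^2(t\wedge\ell)^{1/\gamma}\big)^{-(\zeta-a)} .
\end{equation}
In particular, $\|\LK^{-a}(\IK\omega_{\hat t}-f_H)\|_\rho\lesssim n^{-\frac{\zeta-a}{2\zeta+\gamma}}$.
\end{thm}

The last rate is the minimax rate \cite{CD,BM}. The rounding errors may depend on the data in any way.

\subsection{Matching Lower Bounds for Gaussian Rounding Errors}
Exact arithmetic is an $\eps$-run for every $\eps$, so a lower bound that involves $\ell$ needs a model for the errors. The first result holds for each individual learning problem.

\begin{thm}\label{thm:time}
Under Assumptions \ref{as:noise}--\ref{as:gauss} and \eqref{eq:proj}, a Gaussian run satisfies, with probability at least $1-2\delta$,
$$\hat t\asymp d^{\frac1{1+2\gamma}}+(d/\ell)^{\frac1{2\gamma}} .$$
\end{thm}

The second shows that no other stopping rule helps.

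\begin{thm}\label{thm:lower}
Fix any $\rho_X$ satisfying Assumptions \ref{as:cap} and \ref{as:spacing}, and any projection satisfying \eqref{eq:proj}. Let $1\le t\le n$, and let $\hat\jmath\in\{0,\dots,t\}$ be selected by any rule from the data and a Gaussian run. Then there is a target $f_\rho=\IK\omega_*$ satisfying Assumption \ref{as:source} such that, under Assumption \ref{as:gauss} and with probability at least $1-2\delta$,
$$\|\LK^{-a}(\IK\omega_{\hat\jmath}-f_\rho)\|_\rho\gtrsim n^{-\frac{\zeta-a}{2\zeta+\gamma}}+\big(t^2(t\wedge\ell)^{1/\gamma}\big)^{-(\zeta-a)} .$$
\end{thm}

For $\zeta\ge1/2$ this target is bounded by $R$, so Assumption \ref{as:noise} holds with constants independent of $n$. Hence \eqref{eq:upper} is the exact worst-case order in the attainable case with $\gamma<1$.

\subsection{Results for Sketched and Classical Kernel Conjugate Gradient Methods}
Let $\zeta\le1$. The projection error bounds in \cite{LC} give \eqref{eq:proj} for Gaussian sketches of dimension $m\ge Cd$, for plain Nystr\"om subsampling with $m\ge C\lambda^{-1}\log n$, and for the full span. The three theorems apply to each choice. We single out the first.

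\begin{corollary}\label{cor}
Under Assumptions \ref{as:noise}--\ref{as:gauss} with $\zeta\le1$, use a Gaussian sketch of dimension $m=\lceil Cd\rceil$. With probability at least $1-2\delta$, a Gaussian run attains the minimax rate at time $\hat t$, and
$$\hat t\asymp m^{\frac1{1+2\gamma}}+(m/\ell)^{\frac1{2\gamma}} .$$
Thus $\hat t\lesssim m$ if and only if $\ell\gtrsim m^{1-2\gamma}$, and $\hat t\lesssim m^{1/(1+2\gamma)}$ if and only if $\ell\gtrsim m^{1/(1+2\gamma)}$.
\end{corollary}

Take $\zeta=1/2$. For $\gamma=1/2$, passing from very high precision to $\ell\asymp\log n$ raises the count from $n^{1/6}$ to $n^{1/3}/\log n$. For $\gamma=1/4$ it raises it from $m^{2/3}$ to $(m/\log m)^2$, on a system of size $m$.

\begin{rem}
a) The lower bounds are proved for the model \eqref{eq:gauss}. We do not prove them for a deterministic rule such as rounding to nearest.\\
b) The constants are large and have not been optimized. The results describe orders of growth and are not numerical guarantees for double precision.
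\end{rem}

\section{Proof}\label{sec:proof}
For the upper bound, Greenbaum's theorem expresses $r_t$ through orthogonal polynomials of a measure that lives near the spectrum of $A$. We show that a large residual keeps the Ritz values away from zero. This controls both the true residual and the low-frequency part of the computed iterate (Lemma \ref{lem:reg}).

For the lower bound, we show that Gaussian errors force repeated copies of eigenvalues among the Ritz values (Lemma \ref{lem:ghost}). This phenomenon has long been observed \cite{PSc}. The estimate loses powers of $\sigma$, so it does not directly bound a residual of statistical size. We use it instead to bound the growth of the residual polynomial (Lemma \ref{lem:growth}). On the interval $[0,c\ell^2\Lambda_t]$ that polynomial then behaves as if its degree were $O(\ell)$, and this bounds the residual from below within a constant.

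We call a quantity \emph{negligible} if its norm is at most $n^C\eps$, with $C$ depending only on $\zeta$ and $\gamma$. For large $C_0$ it is smaller than each fixed power of $n^{-1}$ with which we compare it. Note that $\lambda\ge1/n$.

\subsection{Orthogonal Polynomials and Some Notations}\label{sub:poly}
In this subsection and the next, we fix an $\eps$-run with $\|b\|\le n$ and take $t\le n$. We rescale the $q_j$ to unit length. The errors in \eqref{eq:run} stay negligible, $r_t$ is unchanged, and $\omega_t$ moves by at most $\sqrt n\eps\|{\bf c}_t\|$. By \eqref{eq:convex} below, this is negligible whenever $J_t\succeq n^{-1}I$. We have
\begin{equation}\label{eq:rel}
AQ_t=Q_{t+1}\bar J_t+E_t,\qquad E_t\text{ negligible}.
\end{equation}
Define $\pi_0=0$, $\pi_1=1$ and $\beta_j\pi_{j+1}(x)=(x-\alpha_j)\pi_j(x)-\beta_{j-1}\pi_{j-1}(x)$. With $\bpi_j=(\pi_1,\dots,\pi_j)^\top$,
\begin{equation}\label{eq:pi}
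(x-J_j)\bpi_j(x)=\beta_j\pi_{j+1}(x)e_j .
\end{equation}
The zeros of $\pi_{j+1}$ are the eigenvalues of $J_j$, called Ritz values.

Part 1) of the next lemma is due to Paige \cite{P76}, and Part 2) is a form of Greenbaum's theorem \cite{Gre,Chen,Kny1,Kny2}. Appendix \ref{app:measure} contains a proof.

\begin{lemma}\label{lem:measure}
1) For $j\le n+1$, let $U_j$ be the strictly upper triangular part of $Q_j^\top Q_j$. Then
$\Xi_j:=J_jU_j-U_jJ_j-\beta_jQ_j^\top q_{j+1}e_j^\top$ is negligible.\\
2) There are a negligible $\Delta>0$ and a measure $\mu$, supported within distance $\Delta$ of the spectrum of $A$, such that $\pi_1,\dots,\pi_{n+1}$ are orthonormal for $\beta_0^{-2}\mu$. For every bounded Lipschitz function $\varphi$,
\begin{equation}\label{eq:lip}
\big|\|\varphi\|_{L^2(\mu)}-\|\varphi(A)b\|\big|\le\Delta\,(\mathrm{Lip}(\varphi)+\|\varphi\|_\infty).
\end{equation}
\end{lemma}

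Associate with ${\bf c}\in\mR^t$ the polynomial $p(x)=1-x\,{\bf c}^\top\bpi_t(x)/\beta_0$. Then $\beta_0e_1-\bar J_t{\bf c}$ is the coordinate vector of $\beta_0p$ in the basis $\bpi_{t+1}$. Therefore
\begin{equation}\label{eq:min}
r_t=\min\{\|p\|_{L^2(\mu)}:\ \deg p\le t,\ p(0)=1\},
\end{equation}
and the minimizer is $p_t(x)=\bpi_{t+1}(0)^\top\bpi_{t+1}(x)/\|\bpi_{t+1}(0)\|^2$. If $J_t\succ0$ and $j\le t$, the vector $\beta_0J_j^{-1}e_1$ corresponds to
$$g_j(x)=\pi_{j+1}(x)/\pi_{j+1}(0)=\det(I-xJ_j^{-1}).$$
With $g_0=1$ and the convex weights $\kappa_j=\pi_{j+1}(0)^2/\|\bpi_{t+1}(0)\|^2$, and padding vectors with zeros, we get
\begin{equation}\label{eq:convex}
p_t=\sum_{j=0}^t\kappa_jg_j,\qquad {\bf c}_t=\sum_{j=1}^t\kappa_j\beta_0J_j^{-1}e_1 .
\end{equation}
Finally, \eqref{eq:pi} gives
\begin{equation}\label{eq:energy}
\bpi_j(0)^\top J_j\bpi_j(0)=-\beta_j\pi_j(0)\pi_{j+1}(0).
\end{equation}

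\subsection{Deterministic Analysis}
Let $s\in\{\frac12,\zeta+\frac12\}$, $u_0\in[1/n,1]$ and $\nu\ge n^{-\zeta}$, and suppose that
\begin{equation}\label{eq:src}
\|A_{u_0}^{-s}b\|\le\nu .
\end{equation}
By \eqref{eq:lip}, this implies $\int(x_++u_0)^{-2s}d\mu\le4\nu^2$.

\begin{lemma}\label{lem:reg}
There is $\tau_s>0$, depending only on $s$, with the following property. If \eqref{eq:src} holds, $u\ge u_0$, $t\ge1$ and $r_{t-1}\ge\tau_s\nu u^s$, then\\
1) $J_t\succ0$ and $\tr J_t^{-1}\le1/(2u)$;\\
2) $\|A\omega_t-b\|\le2r_t+\text{negligible}$;\\
3) $\|F_u\omega_t\|\le2^s\nu u^{s-1}+\text{negligible}$.
\end{lemma}

\begin{proof}
1) We split an orthogonality relation at the smallest Ritz value, a device from \cite{Nem,Hanke}. As $r_j$ is nonincreasing, we may assume by induction that $J_{t-1}\succeq2uI$. Let $\theta_1<\dots<\theta_t$ be the eigenvalues of $J_t$, and let $y=\theta_1\vee2u$. By interlacing, $\theta_i\ge y$ for $i\ge2$. Put
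$$q(x)=\prod_{i\ge2}(1-x/\theta_i),\qquad Z=y^{-1}+\sum_{i\ge2}\theta_i^{-1}.$$
Since $|1-v|\le\me^{-v/3}$ on $[0,3/2]$, we have $|q(x)|\le2\me^{-x_+Z/3}$ on $[-\Delta,3y/2]$. The polynomial $(x-\theta_1)q$ is a multiple of $\pi_{t+1}$, so $\int(x-\theta_1)q^2d\mu=0$. Hence
$$\int_{x>3y/2}q^2d\mu\le\frac2y\int_{x>\theta_1}(x-\theta_1)q^2d\mu=\frac2y\int_{x<\theta_1}(\theta_1-x)q^2d\mu\le4\int_{x\le3y/2}q^2d\mu .$$
By \eqref{eq:min},
$$r_{t-1}^2\le20\int\me^{-2x_+Z/3}d\mu\le C_s^2\nu^2(u+1/Z)^{2s}.$$
With $\tau_s=4^sC_s$ this forces $Z\le1/(3u)$. Then $y\ge3u$, so $y=\theta_1$ and $Z=\tr J_t^{-1}$.

2) In this part all polynomials are evaluated at $0$. Let $k_j=\la Q_j\bpi_j,q_{j+1}\ra$ and $k_0=0$. We have $e_j^\top U_j=0$ and $\bpi_j^\top U_je_j=k_{j-1}$. So \eqref{eq:pi} gives $\bpi_j^\top\Xi_j\bpi_j=\beta_j(\pi_{j+1}k_{j-1}-\pi_jk_j)$. Dividing by \eqref{eq:energy} and using Part 1), we get for $j\le t$
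$$\Big|\frac{k_j}{\pi_{j+1}}-\frac{k_{j-1}}{\pi_j}\Big|\le\frac{\|\Xi_j\|}{2u}\le\frac1n .$$
Thus $|k_j|\le|\pi_{j+1}|$, and
$$\|Q_{t+1}\bpi_{t+1}\|^2=\|\bpi_{t+1}\|^2+2\sum_{j\le t}\pi_{j+1}k_j\le3\|\bpi_{t+1}\|^2 .$$
The vector $\beta_0e_1-\bar J_t{\bf c}_t$ is a multiple of $\bpi_{t+1}$, and $\|{\bf c}_t\|\le\beta_0/u$ by \eqref{eq:convex}. The claim follows from \eqref{eq:rel}.

3) Let $\phi$ be a unit eigenvector of $A$ with eigenvalue $x\in[0,u]$, and let $j\le t$. By \eqref{eq:rel}, $(x-J_j)Q_j^\top\phi$ is a multiple of $e_j$ up to a negligible vector. Since $\|(x-J_j)^{-1}\|\le1/u$, \eqref{eq:pi} shows that $Q_j^\top\phi=v\bpi_j(x)+\text{negligible}$ for a scalar $v$. The first coordinate shows that $\beta_0v-\la b,\phi\ra$ is negligible. Hence
$$\la Q_j\beta_0J_j^{-1}e_1,\phi\ra=\beta_0v\,\frac{1-g_j(x)}x+\text{negligible},\qquad 0\le\frac{1-g_j(x)}x\le\tr J_j^{-1}\le\frac1u .$$
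By \eqref{eq:convex}, $\|F_u\omega_t\|\le u^{-1}\|F_ub\|+\text{negligible}$. Finally, $\|F_ub\|\le\nu(2u)^s$.
\end{proof}

\begin{lemma}\label{lem:decay}
Suppose that \eqref{eq:src} holds with $u_0=\lambda$ and a constant $\nu\ge1$, and that $\xi_i\le\nu(i^{-1/\gamma}+\lambda)$ for all $i$. Then $r_t\lesssim(\lambda+\Lambda_t)^s$ for $1\le t\le n$.
\end{lemma}

\begin{proof}
For bounded $t$ this follows from $r_t\le\beta_0\lesssim1$. We may thus assume that $t\ge2\lceil s\rceil$ and $k:=\lfloor\gamma(t\wedge\ell)/40\rfloor\ge1$. Let $X=2\nu(k^{-1/\gamma}+\lambda)$ and $D=\lceil t/(2\lceil s\rceil)\rceil$. With the Chebyshev polynomial $T_D$, put
$$\Phi(x)=\frac{1-T_D(1-2x/X)}{2D^2x/X}.$$
It has degree $D-1$, its zeros lie in $[X/D^2,X]$, and $\Phi(0)=1$. Moreover,
$$|\Phi(x)|\le1\wedge\frac X{D^2x}\ \text{ on }[0,X],\qquad |\Phi(x)|\le\frac X{D^2x}\Big(\frac{4x}X\Big)^D\ \text{ for }x\ge X .$$
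Only indices $i<k$ can have $\xi_i>X/2$. Define
$$p(x)=\Phi(x)^{\lceil s\rceil}\prod_{\xi_i>X/2}(1-x/\xi_i)^{n_i},\qquad n_i=\Big\lceil\frac{4t}\ell\log\big(4(k/i)^{1/\gamma}\big)\Big\rceil .$$
As $\sum_{i\le k}\log(k/i)\le k$, we have $\sum_in_i\le k+10tk/(\gamma\ell)\le t/2$. So $\deg p\le t$.

On $[-\Delta,0]$ we have $|p|\le2$. On $[0,X]$ each factor $|1-x/\xi_i|$ is at most $1$. A point $x>X$ in the support of $\mu$ lies within $\Delta$ of some $\xi_i>X/2$, and then $x\le X(k/i)^{1/\gamma}$. Since $2\Delta/X\le\me^{-\ell/2}$,
$$|p(x)|\le\Big(\frac X{D^2x}\Big)^s\Big(\frac{4x}X\Big)^{2t}\me^{-\ell n_i/2}\le\Big(\frac X{D^2x}\Big)^s .$$
Thus $|p(x)|(x_++\lambda)^s\lesssim(\lambda+X/t^2)^s\lesssim(\lambda+\Lambda_t)^s$ on the support of $\mu$. Now use \eqref{eq:min}.
\end{proof}

\subsection{Probabilistic Estimates for the Sample}
The following lemma collects what we need about the data. It is derived in Appendix \ref{app:sample} from estimates in \cite{LC}.

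\begin{lemma}\label{lem:sample}
1) Under Assumption \ref{as:cap} and \eqref{eq:proj}, with probability at least $1-1.1\delta$ over the inputs and $P$,
\begin{equation}\label{eq:equiv}
\tfrac12\TK_\lambda\preceq\TX+\lambda I\preceq\tfrac32\TK_\lambda,\qquad \xi_i\lesssim i^{-1/\gamma}+\lambda .
\end{equation}
Under Assumption \ref{as:spacing}, on the same event and for a constant $C_1\ge1$,
\begin{equation}\label{eq:dense}
\#\{i:\xi_i\in[x,(1+h)x]\}\gtrsim hx^{-\gamma}\quad\text{if}\quad h_0(x):=C_1\big(x^\gamma+\sqrt{\lambda/x}\big)\le h\le1 .
\end{equation}
2) Add Assumptions \ref{as:noise} and \ref{as:source}. Outside a further event of probability $\delta/10$, there is $\bar\omega\in S$ with
\begin{equation}\label{eq:ref}
\|A_\lambda^{-1/2}(b-A\bar\omega)\|\lesssim\lambda^\zeta,\qquad \|A_\lambda^{1/2-\zeta}\bar\omega\|\lesssim1,
\end{equation}
and, for all $\omega\in S$,
\begin{equation}\label{eq:transfer}
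\|\LK^{-a}(\IK\omega-f_H)\|_\rho\lesssim\|A_\lambda^{1/2-a}(\omega-\bar\omega)\|+\lambda^{\zeta-a}.
\end{equation}
\end{lemma}

We also use a small-ball bound. If $G$ is a Gaussian vector with any mean and covariance $\Sigma\neq0$, then $\mE\,\me^{-v\|G\|^2}\le(1+2v\tr\Sigma)^{-1/2}$ for $v>0$. Taking $v=1/(2x\tr\Sigma)$ gives
\begin{equation}\label{eq:ball}
\mP(\|G\|^2\le x\tr\Sigma)\le\sqrt{\me x}.
\end{equation}

\subsection{Probabilistic Estimates for the Ritz Values}
Let $\eta=\sigma^{1/10}$, and let $N_t(\xi)$ be the number of eigenvalues of $J_t$ within distance $\sigma^{1/20}$ of $\xi$.

\begin{lemma}\label{lem:ghost}
Fix $A$ and $b\ne0$. With probability at least $1-1/n$, a Gaussian run is an $\eps$-run with $\eps=\sigma^{1/2}$, and for all $t\le n$ and all eigenvalues $\xi$ of $A$,
\begin{equation}\label{eq:ghost}
\log|\pi_{t+1}(\xi+\mi\eta)|\le54\,\ell\,(1+N_t(\xi)).
\end{equation}
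\end{lemma}

\begin{proof}
Here the $q_j$ are not rescaled. Fixed powers of $n$ and $\ell$ are absorbed in small powers of $1/\sigma$. From \eqref{eq:gauss},
\begin{equation}\label{eq:inv}
\begin{gathered}
\beta_jq_{j+1}=(A-\alpha_j)q_j-\beta_{j-1}q_{j-1}+f_j,\\
\chi_j'=-\log\|q_{j+1}\|,\qquad \chi_j=\alpha_j(1-\|q_j\|^2)-\beta_j\la q_j,q_{j+1}\ra .
\end{gathered}
\end{equation}
Fix an eigenbasis of $A$. Call step $j$ \emph{typical} if $\chi_j$, $\chi_j'$ and the coordinates of $f_j$ are at most $\sigma\ell$ in modulus, and $\beta_j\ge\sigma^2$. Given the past and $f_j$, the component of $w_j-\alpha_jq_j$ along $q_j$ is Gaussian with standard deviation $\sigma\|q_j\|$. So the first $n+2$ steps are typical with probability $1-O(n\sigma)$.

Along typical steps, $\|w_j\|\le1+\beta_{j-1}{\bf 1}_{j>1}+O(n\sigma\ell)$, and $|\alpha_j|,\beta_j\le\|w_j\|+O(n\sigma\ell)$. By induction $|\alpha_j|,\beta_j\le2j\le4n$. Now \eqref{eq:inv} gives \eqref{eq:run} with $\eps=\sigma^{1/2}$.

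Fix a basis eigenvector $\phi$ with eigenvalue $\xi$, and let $v_j=\la q_j,\phi\ra$. Let $\psi^{i}$ be the response to a unit error at step $i$:
$$\psi^{i}_j=0\ \ (j\le i),\qquad \beta_i\psi^{i}_{i+1}=1,\qquad \beta_j\psi^{i}_{j+1}=(\xi-\alpha_j)\psi^{i}_j-\beta_{j-1}\psi^{i}_{j-1}\ \ (j>i).$$

{\it Step 1: an unstable component does not stay small.} We claim that, for $i<k\le n$, the event
\begin{equation}\label{eq:quiet}
\text{steps $1,\dots,k-1$ are typical},\qquad \max_{i\le j\le k}|v_j|\le\sigma^{4/5},\qquad \Gamma:=\max_{i\le j\le k}|\psi^{i}_j|\ge\sigma^{-1}
\end{equation}
has probability at most $2\sigma^{1/10}$. The difficulty is that $\alpha_j$ and $\beta_j$ depend on the errors. We therefore pass from the variables $(f_j,\chi_j,\chi'_j)_{j<k}$ to $(f_j,\alpha_j,\log\beta_j)_{j<k}$. Each new variable is the old one plus a function of the preceding ones, so the change preserves Lebesgue measure. The joint density of the new variables is thus proportional to
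$$\exp\Big(-\frac1{2\sigma^2}\sum_{j<k}\big(\|f_j\|^2+\chi_j^2+\chi_j'^2\big)\Big),$$
with $q_j,\chi_j,\chi_j'$ given by \eqref{eq:inv}.

In the spirit of Wegner's estimate \cite{Weg}, we vary one coordinate. Freeze all new variables except $x=\la f_i,\phi\ra$. Then $\psi^i_j$ $(j\le k)$ and $\Gamma$ are fixed, and adding $h$ to $x$ adds $h\psi^{i}_j\phi$ to $q_j$. Hence the set of $x$ for which \eqref{eq:quiet} holds has diameter at most $2\sigma^{4/5}/\Gamma$.

Suppose that this set contains $x_0$, and let $|x-x_0|\le\sigma^{7/10}/\Gamma$. Then $|v_j|\le2\sigma^{7/10}$ for $i\le j\le k$. So $\|q_j\|^2$ and $\la q_j,q_{j+1}\ra$ differ from their values at $x_0$ by $O(\sigma^{7/5})$. Consequently $x$ and each $\chi_j,\chi_j'$ move by $O(n\sigma^{7/5})$, and the logarithm of the density moves by $O(n^2\ell\sigma^{2/5})$. The conditional density of $x$ thus varies by a factor at most $2$ on this interval, whose length is $2\sigma^{7/10}/\Gamma$. Comparing the two lengths proves the claim.

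By a union bound, with probability at least $1-1/n$ the first $n+2$ steps are typical and \eqref{eq:quiet} fails for all $\phi,i,k$. The rest of the proof is deterministic.

{\it Step 2: localization.} Fix $t$, and write $J=J_t$ and $z=\xi+\mi\eta$. Put
$$L_j=\log\|\bpi_j(z)\|,\qquad W=\mi\eta(z-J)^{-1}.$$
Then $L_1=0$ and $0\le L_{j+1}-L_j\le3\ell$, because $\beta_j\ge\sigma^2$. The first $j$ entries of $We_j$ form a multiple of $\bpi_j(z)$. Since $\|W\|\le1$ and $W^\top=W$, it follows that $|W_{ij}|\le\me^{-|L_i-L_j|}$. Hence a product of $k$ factors $W$ or $W^*$ has its $(i,j)$ entry bounded by $n^k\me^{-|L_i-L_j|}$.

Let $p=110$ and $M=(W^*W)^p$. Call $j$ \emph{light} if $M_{jj}=\|W^pe_j\|^2\le\sigma^{10}$. Since $I-W=(\xi-J)W/(\mi\eta)$, every ${\bf y}\in\mR^t$ satisfies
$${\bf y}=W^p{\bf y}+\frac1{\mi\eta}\sum_{k=1}^pW^k(\xi-J){\bf y}.$$
Suppose that $j$ is light and $\|{\bf y}\|_\infty\le Y$. Suppose also that $(\xi-J){\bf y}={\bf y}'+{\bf y}''$, where ${\bf y}''$ has entries $O(nY)$ and is supported on indices $i$ with $|L_i-L_j|\ge6\ell$. Then the last identity gives
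\begin{equation}\label{eq:loc}
|{\bf y}_j|\le\sigma^4Y+p\eta^{-1}\|{\bf y}'\| .
\end{equation}

{\it Step 3: if $L_k-L_i\ge21\ell$ and $L_t-L_k\ge6\ell$, then some index in $[i,k]$ is not light.} Suppose that all of them are light. For ${\bf y}=(v_1,\dots,v_t)$, \eqref{eq:inv} gives a decomposition with $\|{\bf y}'\|\le\sqrt n\sigma\ell$ and ${\bf y}''=\beta_tv_{t+1}e_t$. By \eqref{eq:loc} with $Y=2$, we get $|v_j|\le\sigma^{4/5}$ on $[i,k]$. By Step 1, both $\psi^{i}$ and $\psi^{i+1}$ are then bounded by $\sigma^{-1}$ on $[i,k]$.

Let $j$ be the first index with $L_j\ge L_{i+1}+6\ell$. Then $L_{j+1}\le L_i+15\ell\le L_k-6\ell$. Apply \eqref{eq:loc} to $\psi^{i}$ and $\psi^{i+1}$, both set to zero after $k$. Here ${\bf y}'=0$, and ${\bf y}''$ is supported in $\{i,i+1,k,k+1\}$. So both sequences are at most $\sigma^3$ in modulus at $j$ and $j+1$. But their Wronskian is constant from index $i+1$ on:
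$$\beta_j\big(\psi^{i}_j\psi^{i+1}_{j+1}-\psi^{i}_{j+1}\psi^{i+1}_j\big)=1/\beta_i\ge1/(4n).$$
The left side is at most $8n\sigma^6$, a contradiction.

{\it Step 4: counting.} Let $K$ be the number of intervals $[54h\ell,(54h+27)\ell]$, $h=0,1,\dots$, contained in $[0,L_t-6\ell]$. Then $L_{t+1}\le54\ell(K+1)$. The increments of $L_j$ are at most $3\ell$, so by Step 3 each of these intervals contains a value $L_j$ with $j$ not light. Choose one such index per interval.

The corresponding $K\times K$ principal submatrix of $M$ has diagonal entries above $\sigma^{10}$. Its other entries are at most $n^{2p}\sigma^{27}$ in modulus. By interlacing, $M$ has at least $K$ eigenvalues above $\sigma^{11}$. The eigenvalues of $M$ are $(1+(\theta-\xi)^2/\eta^2)^{-p}$, with $\theta$ running over the Ritz values. So $K$ Ritz values satisfy $|\theta-\xi|\le\eta\sigma^{-11/(2p)}=\sigma^{1/20}$. Thus $K\le N_t(\xi)$, which proves \eqref{eq:ghost}.
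\end{proof}

\subsection{Lower Bounds for the Residual}
In this subsection $c_1>0$ is a sufficiently small constant, and
\begin{equation}\label{eq:scales}
1\le t\le n,\qquad \Lambda_t\ge\lambda/c_1^2,\qquad D=t\wedge\ell,\qquad X_0=c_1D^2\Lambda_t .
\end{equation}
The condition $J_0\succeq\lambda I$ is understood to be true.

\begin{lemma}\label{lem:growth}
Suppose that \eqref{eq:dense} and the conclusions of Lemma \ref{lem:ghost} hold. If $j\le t$ and $J_j\succeq\lambda I$, then $p=p_j$ satisfies
\begin{equation}\label{eq:growth}
|p(z)|\le\Big(\max_{[0,X_0]}|p|\Big)\exp\big(300D(1+|z|/X_0)\big),\qquad z\in\mathbb C .
\end{equation}
\end{lemma}

\begin{proof}
If $t\le\ell$, then $\deg p\le D$, and Bernstein's growth inequality gives $|p(z)|\le(3+4|z|/X_0)^D\max_{[0,X_0]}|p|$. So let $t>\ell$, and put $X_1=c_1\ell^{-1/\gamma}=X_0t^2/\ell^2$. By \eqref{eq:convex} and $p(0)=1$, it suffices to bound each $g=g_k$, $1\le k\le j$, by the exponential in \eqref{eq:growth}.

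Let $\theta_i>0$ be the zeros of $g$, and set $F(y)=\log g(-y)=\sum_i\log(1+y/\theta_i)$. Then $\log|g(z)|\le F(|z|)$, and $F$ is increasing and concave with $F(0)=0$. It is therefore enough to show that $F(X_0)\le300\ell$. Let
$$\Psi(y)=\ell\sqrt{y/X_0}=t\sqrt{y/X_1},$$
and let $y$ maximize $F/\Psi$ on $[X_0,X_1]$, with maximum $K$. The Poisson formula for $\log|g(w^2)|$ in the upper half-plane reads
$$F(y)=\int_0^\infty\log|g(x)|\,k_y(x)\,dx,\qquad k_y(x)=\frac{\sqrt y}{\pi\sqrt x\,(x+y)},$$
and $k_y$ is a probability density. We cover $[X_0/100,X_1]$ by the blocks $[X,2X]$ with $X=X_1/2,X_1/4,\dots$ and $X>X_0/200$.

To the left of the blocks, $\log|g|\le F(y)$ and $k_y$ has mass at most $1/(5\pi)$. This part contributes at most $0.07F(y)$.

For $x>X_1$ we have $\log|g(x)|\le F(X_1)+t\log(x/X_1)$ and $F(X_1)\le Kt$. Using $k_y(x)\le\sqrt y/(\pi x^{3/2})$, this part contributes at most $(2K+4)\Psi(y)/\pi\le0.64F(y)+2\Psi(y)$.

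For the blocks, \eqref{eq:scales} gives
\begin{equation}\label{eq:small}
\sum_X\ell\,h_0(X)\lesssim\ell\big(X_1^\gamma+\sqrt{\lambda/X_0}\big)\le c_1^\gamma+c_1^{1/2}.
\end{equation}
Cut $[X,2X]$ into equal cells $I$ of length between $4h_0(X)X$ and $8h_0(X)X$. There are at most $n$ cells, each of length at least $1/n$. By \eqref{eq:dense}, each contains an eigenvalue $\xi_I$ of $A$. By \eqref{eq:energy}, $|\pi_{k+1}(0)|\ge\lambda/(4n)\ge\sigma$. Hence \eqref{eq:ghost} gives, for $x\in I$,
$$\log|g(x)|\le55\ell+R_I,\qquad R_I=54\ell N_k(\xi_I)+\sum_i\log\Big(1+\frac{|I|}{|\xi_I+\mi\eta-\theta_i|}\Big).$$
A zero $\theta_i\le4X$ contributes $O(\ell)$ to $\sum_IR_I$. Indeed, the three nearest cells give $O(\ell)$, and the others give a harmonic sum of size $O(\log n)$. A zero $\theta_i>4X$ contributes $O(X/\theta_i)$. Thus
$$\sum_IR_I\lesssim\ell F(X)\le\ell F(X\vee X_0)\lesssim\ell K\Psi(X).$$
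Also $\int_Ik_y\le3h_0(X)\sqrt{y/X}$ and $K\Psi(X)\sqrt{y/X}=F(y)$. All blocks together therefore contribute at most $55\ell+CF(y)\sum_X\ell h_0(X)$. By \eqref{eq:small}, this is at most $55\Psi(y)+0.09F(y)$ for small $c_1$.

Adding the three parts gives $F(y)\le0.8F(y)+57\Psi(y)$. So $K\le300$ and $F(X_0)\le300\ell$.
\end{proof}

\begin{lemma}\label{lem:peak}
There are absolute constants $c_2\in(0,1)$ and $C_2$ with the following property. If a real polynomial $p$ satisfies \eqref{eq:growth} and $p(0)=1$, then for some integer $1\le k\le C_2D$,
$$|p|\ge k^3/C_2\quad\text{on}\quad I_k=\big[k^2\Lambda',(k+1)^2\Lambda'\big],\qquad \Lambda'=c_2^2X_0/D^2=c_1c_2^2\Lambda_t .$$
\end{lemma}

\begin{proof}
Let $m_0=\max_{[0,X_0]}|p|$ and
$$G_0(w)=p(X_0w^2)\,\me^{-600Dw^2},\qquad G(w)=G_0(w)(1-\mi Dw)^{-3}.$$
On $\mR$ the function $|G|$ is even and at most $m_0\me^{300D(1-w^2)}$. Let $M$ be its maximum, attained at $w_0\ge0$. Then $M\ge|G(0)|=1$ and $M\ge m_0\me^{-603D}$, so $w_0\le2$.

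On the strip $0\le\operatorname{Im}w\le1$ we have $|G|\le m_0\me^{1200D}\le M\me^{1803D}$. The three-lines theorem gives $|G(w)|\le M\me^{1803D\operatorname{Im}w}$ there. Since $|G_0(\bar w)|=|G_0(w)|$, it follows that $|G_0(w)|\le8\me^{1803}|G_0(w_0)|$ on the disc $|w-w_0|\le1/D$. By Cauchy's estimate there is an absolute $c_2$ such that, for $w\in[w_0,w_0+2c_2/D]$,
$$|p(X_0w^2)|\ge|G_0(w)|\ge\tfrac12|G_0(w_0)|\ge\tfrac12(1+D^2w_0^2)^{3/2}.$$
Take $k=\lfloor Dw_0/c_2\rfloor+1$.
\end{proof}

\begin{lemma}\label{lem:resid}
Fix $A$ satisfying \eqref{eq:dense}, and let $\vartheta\ge n^{-2}$. Let $b$ be a Gaussian vector with any mean. Suppose that $\operatorname{Var}\la b,\phi\ra\ge\vartheta\xi$ for each unit eigenvector $\phi$ of $A$ with eigenvalue $\xi\ge\Lambda'$. With probability at least $1-\delta/5$, a Gaussian run satisfies the conclusions of Lemma \ref{lem:ghost} and, if $\|b\|\le n$,
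$$r_j^2\gtrsim\vartheta\Lambda_t^{1-\gamma}\qquad\text{for all }0\le j\le t\text{ such that }J_j\succeq\lambda I .$$
\end{lemma}

\begin{proof}
Let $k\le C_2D$. The middle third $I_k'$ of $I_k$ has the form $[x,(1+h)x]$, where $x/(k^2\Lambda')$ and $kh$ are bounded above and below by absolute constants. Since $\Lambda_t^\gamma\le D^{-1-2\gamma}$, \eqref{eq:scales} gives $kh_0(x)\le C(c_1^\gamma+c_1^{1/2})$, with $C$ independent of $c_1$. We fix $c_1$ so small that Lemma \ref{lem:growth} holds and \eqref{eq:dense} applies to every $I_k'$.

The covariance of ${\bf 1}_{I'_k}(A)b$ then has trace $\gtrsim\vartheta hx^{1-\gamma}\gtrsim\vartheta\Lambda_t^{1-\gamma}/k$. Apply \eqref{eq:ball} at level $c\delta^2k^{-4}$ and sum over $k$. With probability at least $1-\delta/10$,
$$\|{\bf 1}_{I_k'}(A)b\|^2\gtrsim k^{-5}\vartheta\Lambda_t^{1-\gamma}\qquad\text{for all }k\le C_2D .$$
Now work on the event of Lemma \ref{lem:ghost}. Use \eqref{eq:lip} with the trapezoid that equals $1$ on $I_k'$ and $0$ outside $I_k$. This gives a lower bound of the same order for $\mu(I_k)$. By Lemmas \ref{lem:growth} and \ref{lem:peak}, there is $k\le C_2D$ with $r_j^2=\int p_j^2d\mu\gtrsim k^6\mu(I_k)$.
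\end{proof}

\subsection{Deriving Main Results}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We work on the events of Lemma \ref{lem:sample} and put $s=\zeta+1/2$. By \eqref{eq:ref}, condition \eqref{eq:src} holds with $u_0=\lambda$ and a constant $\nu\ge1$. In particular $\|b\|\le n$. We enlarge $\nu$ so that Lemma \ref{lem:decay} applies. Take $\tau_0\ge\tau_s\nu$ so large that this lemma gives $r_{\lceil t_\star\rceil}\le\tau_0\lambda^s$. Then $\hat t\le\lceil t_\star\rceil\le n$.

Let $j=t\wedge\hat t$ and $u=\lambda\vee(r_j/\tau)^{1/s}$. Then $r_j\le\tau u^s$, and $u\lesssim\lambda+\Lambda_t$ by Lemma \ref{lem:decay} and \eqref{eq:stop}. If $j\ge1$, then $r_{j-1}\ge r_j\vee\tau\lambda^s=\tau u^s$, so Lemma \ref{lem:reg} gives
$$\|A\omega_j-b\|\lesssim u^{\zeta+1/2},\qquad \|F_u\omega_j\|\lesssim u^{\zeta-1/2}.$$
Both bounds also hold for $j=0$. Using \eqref{eq:ref} and $a\le\zeta\wedge\frac12$, we obtain
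\begin{align*}
\|A_\lambda^{1/2-a}F_u(\omega_j-\bar\omega)\|&\lesssim u^{1/2-a}\|F_u\omega_j\|+u^{\zeta-a}\|A_\lambda^{1/2-\zeta}\bar\omega\|\lesssim u^{\zeta-a},\\
\|A_\lambda^{1/2-a}(I-F_u)(\omega_j-\bar\omega)\|&\lesssim u^{-1/2-a}\|A\omega_j-b\|+u^{-a}\|A_\lambda^{-1/2}(b-A\bar\omega)\|\lesssim u^{\zeta-a}.
\end{align*}
Now \eqref{eq:transfer} gives \eqref{eq:upper}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:time} and Corollary \ref{cor}]
On the event of Lemma \ref{lem:ghost}, the preceding proof applies with precision $\ell/2$. It gives the minimax rate and $\hat t\lesssim t_\star$.

For the converse, let $K$ be a large constant and $t=\lfloor t_\star/K\rfloor$, so that $\Lambda_t\ge K^2\lambda$. Given the inputs and $P$, the vector $b$ is Gaussian with covariance $\varsigma^2A/n$. So Lemma \ref{lem:resid} applies with $\vartheta=\varsigma^2/n=\varsigma^2\lambda^{2\zeta+\gamma}$. By Lemma \ref{lem:reg}, $J_{\hat t}\succeq\lambda I$. If $\hat t\le t$, then $r_{\hat t}^2\gtrsim K^{2(1-\gamma)}\lambda^{2\zeta+1}$, with a constant independent of $K$. For large $K$ this contradicts \eqref{eq:stop}. The excluded events have total probability below $2\delta$. The corollary follows because $m\asymp d$.
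\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $K$ be a large constant and $u=\lambda\vee(\Lambda_t/K)$. Until $K$ is fixed, implied constants do not depend on it. Let $\Pi$ and $\Pi'$ be the spectral projections of $\TK$ on $[u,1]$ and $[u,2u]$. By Assumptions \ref{as:cap} and \ref{as:spacing}, both have rank of order $u^{-\gamma}$. We draw the target at random:
$$\omega_*=c_0u^{\zeta+\gamma/2}\,\TK^{-1/2}G,\qquad G\text{ standard Gaussian on the range of }\Pi .$$
For a small constant $c_0$, we have $c_0u^{\gamma/2}\|G\|\le R$ with probability at least $1-\delta/10$. On this event $f_\rho=\IK\omega_*$ satisfies Assumption \ref{as:source}, and $\|f_\rho\|_\rho\le Ru^\zeta$. We show that, with probability at least $1-2\delta$, this event occurs and
\begin{equation}\label{eq:goal}
\|\Pi'(\omega_{\hat\jmath}-\omega_*)\|\gtrsim u^{\zeta-1/2}.
\end{equation}
Then $\|\TK^{1/2-a}(\omega_{\hat\jmath}-\omega_*)\|\gtrsim u^{\zeta-a}$, and Fubini's theorem provides a fixed target. We work on the event of Part 1) of Lemma \ref{lem:sample}.

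{\it Case I: $u=\lambda$.} This is the usual Bayesian lower bound. On the range of $\Pi$, the posterior law of $\omega_*$ is Gaussian with precision $n(c_0^{-2}\TK+\varsigma^{-2}\Pi\TX\Pi)\preceq Cn\TK$, by \eqref{eq:equiv}. The posterior covariance of $\Pi'\omega_*$ thus has trace $\gtrsim\lambda^{-\gamma}/(n\lambda)=\lambda^{2\zeta-1}$. By \eqref{eq:ball}, \eqref{eq:goal} fails with probability at most $\delta/10$.

{\it Case II: $\Lambda_t=Ku$ and $u>\lambda$.} Write $b=P\TX\omega_*+Pz$, with $z=n^{-1}\sum_i(y_i-f_\rho(x_i))x_i$. We have $\mE\|\TK_u^{-1/2}z\|^2=\varsigma^2\mathcal N(u)/n\lesssim u^{2\zeta}$. By \eqref{eq:equiv}, outside an event of probability $\delta/10$,
$$\|A_u^{-1/2}b\|\le\|\TX^{1/2}\omega_*\|+\sqrt2\,\|\TK_u^{-1/2}z\|\le\nu:=Cu^\zeta,\qquad C\ge1 .$$
So \eqref{eq:src} holds with $s=1/2$ and $u_0=u$.

Let $\phi$ be a unit eigenvector of $A$ with eigenvalue $\xi\ge12u$. By \eqref{eq:equiv}, $\|\TK^{1/2}\phi\|^2\le4\xi$ and $\|\TX^{1/2}(I-\Pi)\phi\|^2\le3u$. Hence $\la\Pi\TX\phi,\phi\ra\ge\xi-\sqrt{3u\xi}\ge\xi/2$. Given the inputs and $P$, the vector $b$ is Gaussian, and by the Cauchy--Schwarz inequality
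$$\operatorname{Var}\la b,\phi\ra\ge c_0^2u^{2\zeta+\gamma}\|\TK^{-1/2}\Pi\TX\phi\|^2\ge c_0^2u^{2\zeta+\gamma}\xi/16 .$$
For large $K$, \eqref{eq:scales} holds and $\Lambda'\ge12u$. So Lemma \ref{lem:resid} applies with $\vartheta=c_0^2u^{2\zeta+\gamma}/16$.

Define $y_j$ by $r_j=\tau_{1/2}\,\nu\, y_j^{1/2}$. Lemma \ref{lem:resid} gives $y_j\gtrsim K^{1-\gamma}u$ whenever $j\le t$ and $J_j\succeq\lambda I$. For large $K$ this implies $y_j\ge u$, and if $j<t$, Lemma \ref{lem:reg} then gives $J_{j+1}\succeq\lambda I$. By induction, the bound on $y_j$ holds for all $j\le t$.

Since $r_{j-1}\ge r_j$, Lemma \ref{lem:reg} applies to $\omega_j$ at the scale $y_j$. For $1\le j\le t$ it gives
\begin{align*}
\|\omega_j\|&\le\|F_{y_j}\omega_j\|+y_j^{-1}\|A\omega_j-b\|+\|A^{-1}(I-F_{y_j})b\|\\
&\lesssim\nu y_j^{-1/2}+\text{negligible}\lesssim K^{-(1-\gamma)/2}u^{\zeta-1/2}.
\end{align*}
On the other hand, \eqref{eq:ball} gives $\|\Pi'\omega_*\|\gtrsim u^{\zeta-1/2}$ outside an event of probability $\delta/10$. Fixing $K$ large enough proves \eqref{eq:goal}. In both cases the excluded events have total probability below $2\delta$.
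\end{proof}

\appendix
\section{Proof of Lemmas}

\subsection{Proof of Lemma \ref{lem:measure}}\label{app:measure}
1) The matrix $\Xi_j$ is upper triangular. Its diagonal entries $\beta_{i-1}\la q_{i-1},q_i\ra-\beta_i\la q_i,q_{i+1}\ra$ are negligible. Insert \eqref{eq:rel} into the symmetric matrix $Q_j^\top AQ_j$, and use $Q_j^\top Q_j=I+U_j+U_j^\top$. This gives $\Xi_j-\Xi_j^\top=Q_j^\top E_j-E_j^\top Q_j$, so the other entries are negligible too.

2) Let $N=n+1$, and drop the index $N$ from $Q,U,J$. Following Paige \cite{P10}, put $Y=(I+U)^{-1}$ and $Z=I-Y$. Then
$$(QY)^\top QY=Y+Y^\top-Y^\top Y=I-Z^\top Z .$$
So $\|Z\|\le1$ and $\|Y\|\le2$. As $Z$ is strictly upper triangular, $Z^N=0$. By telescoping, the matrix $V$ that stacks the blocks $QYZ^k$, $0\le k<N$, has orthonormal columns. Moreover $Ve_1=(q_1,0,\dots,0)$. Related constructions on copies of the original space appear in \cite{Kny1,Kny2}.

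Write $X\approx X'$ if $X-X'$ is negligible outside its last column. This relation is preserved by multiplication on the left by any matrix, and on the right by an upper triangular one, provided that these have polynomially bounded norm. Part 1) says $JU\approx UJ$. Since $YJ-JY=Y(JU-UJ)Y$, we get $JY\approx YJ$ and $JZ^k\approx Z^kJ$ for $k<N$. With $AQ\approx QJ$, this yields $(I_N\otimes A)V\approx VJ$.

Let $V'$ consist of the first $n$ columns of $V$. Then $E=(I_N\otimes A)V'-V\bar J_n$ is negligible, and $V'^\top E$ is symmetric. The symmetric matrix
$$\tilde A=I_N\otimes A-EV'^\top-V'E^\top+V'(V'^\top E)V'^\top$$
satisfies $\tilde AV'=V\bar J_n$. Hence $Ve_j=\pi_j(\tilde A)Ve_1$ for $j\le N$.

Let $\mu$ be the spectral measure of $\tilde A$ at $\beta_0Ve_1$. Orthonormality follows from $V^\top V=I$. The claim on the support follows because $\tilde A-I_N\otimes A$ is negligible. Finally, \eqref{eq:lip} follows from the inequality $\|\varphi(X)-\varphi(X')\|_{HS}\le\mathrm{Lip}(\varphi)\|X-X'\|_{HS}$ for symmetric matrices, and from the negligibility of $\beta_0q_1-b$. \qed

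\subsection{Proof of Lemma \ref{lem:sample}}\label{app:sample}
Let $\omega^\lambda=\TK^{-1}{\bf 1}_{[\lambda,1]}(\TK)\IK^*f_H$ and $\hat z=n^{-1}\sum_iy_ix_i$. We use two estimates from \cite{LC}; for the first see also \cite{RCR}. Each holds with probability at least $1-\delta'$, for $\delta'\in(0,1/2)$. First, for any fixed $y>0$,
\begin{equation}\label{eq:bern}
\|\TK_y^{-1/2}(\TK-\TX)\TK_y^{-1/2}\|\le\frac{4\beta}{3ny}+\sqrt{\frac{2\beta}{ny}},\qquad\beta=\log\frac{4(\mathcal N(y)+1)}{\delta'\|\TK\|}.
\end{equation}
Second, under Assumptions \ref{as:noise}--\ref{as:cap} and for our $\lambda$,
\begin{equation}\label{eq:noise}
\|\TK_\lambda^{-1/2}(\TX\omega^\lambda-\hat z)\|\le C\lambda^\zeta\log(2/\delta').
\end{equation}

1) Put $\Delta_P=\|(I-P)\TK^{1/2}\|^2$, and assume that the bound in \eqref{eq:proj} holds. In particular $\Delta_P\lesssim\lambda^{1\vee\zeta}$. Since $n\lambda$ is a positive power of $n$, with probability at least $1-\delta/10$ the left side of \eqref{eq:bern} is at most $\frac12\sqrt{\lambda/y}$ for all $y=2^k\lambda\le4$, $k\ge0$. The case $y=\lambda$ gives \eqref{eq:equiv}, because Assumption \ref{as:cap} implies $\lambda_i(\TK)\le(2c_\gamma/i)^{1/\gamma}$.

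The nonzero eigenvalues of $A$ are those of $\mathcal V=\TX^{1/2}P\TX^{1/2}$, and $\|\TX-\mathcal V\|=\|(I-P)\TX(I-P)\|\lesssim\lambda$. Taking $y\asymp\lambda_i(\TK)+\lambda$, the min-max principle gives
$$|\xi_i-\lambda_i(\TK)|\lesssim\sqrt{\lambda(\lambda_i(\TK)+\lambda)},$$
where $\xi_i=0$ for $i>\dim S$. Apply Assumption \ref{as:spacing} to the middle third of $[x,(1+h)x]$. This proves \eqref{eq:dense} for large $C_1$.

2) We follow \cite{LC} and take $\bar\omega=P\omega^\lambda$. Since $\mE\|\TK-\TX\|_{HS}^2\le1/n$, we may assume both \eqref{eq:noise} and $\|\TK-\TX\|\lesssim\lambda^\zeta$. By Assumption \ref{as:source}, $\omega^\lambda=\TK^{\zeta-1/2}g'$ with $\|g'\|\le R$ and $g'$ in the range of ${\bf 1}_{[\lambda,1]}(\TK)$. Hence
$$\|\LK^{-a}(\IK\omega^\lambda-f_H)\|_\rho\le R\lambda^{\zeta-a},\qquad\|\TK^{-1/2}\omega^\lambda\|\le R\lambda^{-(1-\zeta)_+},\qquad\|\TK_\lambda^{1/2-\zeta}\omega^\lambda\|\le2R .$$
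We use the Heinz inequality in the following form: for positive operators $X,X'$, a contraction $B$ and $\theta\in[0,1]$, we have $\|X^\theta BX'^\theta\|\le\|XBX'\|^\theta$. With $\omega^\perp=(I-P)\omega^\lambda$, it gives
\begin{equation}\label{eq:perp}
\|\omega^\perp\|\le R\Delta_P^{1/2}\lambda^{-(1-\zeta)_+},\qquad \|\TK^{1/2-a'}\omega^\perp\|\le\Delta_P^{1/2-a'}\|\omega^\perp\|\lesssim\lambda^{\zeta-a'}\quad(a'\in\{0,a\}).
\end{equation}
Together with \eqref{eq:equiv}, it also gives $\|\TK^{1/2-a}\omega\|\le\sqrt2\|A_\lambda^{1/2-a}\omega\|$ for $\omega\in S$. This proves \eqref{eq:transfer}.

Next, $b-A\bar\omega=P(\hat z-\TX\omega^\lambda)+P\TX\omega^\perp$ and $\|A_\lambda^{-1/2}P\TK_\lambda^{1/2}\|\le\sqrt2$. By \eqref{eq:equiv} and \eqref{eq:perp},
$$\|\TK_\lambda^{-1/2}\TX\omega^\perp\|\lesssim
\begin{cases}\|\TK_\lambda^{1/2}\omega^\perp\|\lesssim\lambda^\zeta,&\zeta\le1,\\ \|\TK^{1/2}\omega^\perp\|+\lambda^{-1/2}\|\TK-\TX\|\|\omega^\perp\|\lesssim\lambda^\zeta,&\zeta>1.\end{cases}$$
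With \eqref{eq:noise}, this proves the first bound in \eqref{eq:ref}.

For the second bound, first let $\zeta\le1$. We have
$$\|A_\lambda^{1/2}P\TK_\lambda^{-1/2}\|\lesssim1+\lambda^{-1/2}\|\TK_\lambda^{1/2}(I-P)\|\lesssim1 .$$
By the Heinz inequality, $\|A_\lambda^\theta P\TK_\lambda^{-\theta}\|\lesssim1$ for $|\theta|\le1/2$. Take $\theta=1/2-\zeta$.

For $\zeta>1$, write
$$P\TK^{\zeta-1/2}=P(\TK^{\zeta-1/2}-\TX^{\zeta-1/2})+P\TX^{1/2}(\TX^{\zeta-1}-\mathcal V^{\zeta-1})+A^{\zeta-1}P\TX^{1/2}.$$
Here $\|\TX-\mathcal V\|\le\|\TK-\TX\|+\Delta_P\lesssim\lambda^\zeta$. Recall that $\|X^\theta-X'^\theta\|\le C_\theta\|X-X'\|^{\theta\wedge1}$ for positive contractions and $\theta>0$. The two differences thus have norms $\lesssim\lambda^{\zeta-1/2}$ and $\lesssim\lambda^{\zeta-1}$. Since $\|A_\lambda^{-1/2}P\TX^{1/2}\|\le1$, each of the three terms is bounded after multiplication by $A_\lambda^{1/2-\zeta}$. \qed

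\begin{thebibliography}{99}\small
\bibitem{BCT} A. Babii, M. Carrasco and I. Tsafack. Functional partial least-squares: adaptive estimation and inference. arXiv:2402.11134.
\bibitem{BK10} G. Blanchard and N. Kr\"amer. Optimal learning rates for kernel conjugate gradient regression. \emph{NIPS}, 2010.
\bibitem{BK16} G. Blanchard and N. Kr\"amer. Convergence rates of kernel conjugate gradient for random design regression. \emph{Anal. Appl.} 14, 2016.
\bibitem{BM} G. Blanchard and N. M\"ucke. Optimal rates for regularization of statistical inverse learning problems. \emph{Found. Comput. Math.} 18, 2018.
\bibitem{CD} A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. \emph{Found. Comput. Math.} 7, 2007.
\bibitem{Chen} T. Chen. A simple stability analysis of the Lanczos algorithm in finite precision arithmetic. arXiv:2608.21268.
\bibitem{EHN} H. W. Engl, M. Hanke and A. Neubauer. \emph{Regularization of Inverse Problems}. Kluwer, 1996.
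\bibitem{Gre} A. Greenbaum. Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences. \emph{Linear Algebra Appl.} 113, 1989.
\bibitem{Hanke} M. Hanke. \emph{Conjugate Gradient Type Methods for Ill-Posed Problems}. Longman, 1995.
\bibitem{HR} L. Hucker and M. Rei\ss. Early stopping for conjugate gradients in statistical inverse problems. arXiv:2406.15001.
\bibitem{Kny1} A. V. Knyazev. Repeated Lanczos eigenvectors as reflections in Plato's cave. arXiv:2612.00429.
\bibitem{Kny2} A. V. Knyazev. Two-sided bounds on minimal lifted backward errors and bright-dark geometry of Lanczos ghost clusters. arXiv:2612.49607.
\bibitem{LC} J. Lin and V. Cevher. Kernel conjugate gradient methods with random projections. \emph{Appl. Comput. Harmon. Anal.} 55, 2021. arXiv:1811.01760.
\bibitem{MMS} C. Musco, C. Musco and A. Sidford. Stability of the Lanczos method for matrix function approximation. \emph{SODA}, 2018.
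\bibitem{Nem} A. S. Nemirovskii. The regularizing properties of the adjoint gradient method in ill-posed problems. \emph{USSR Comput. Math. Math. Phys.} 26, 1986.
\bibitem{P76} C. C. Paige. Error analysis of the Lanczos algorithm for tridiagonalizing a symmetric matrix. \emph{J. Inst. Math. Appl.} 18, 1976.
\bibitem{P80} C. C. Paige. Accuracy and effectiveness of the Lanczos algorithm for the symmetric eigenproblem. \emph{Linear Algebra Appl.} 34, 1980.
\bibitem{P10} C. C. Paige. An augmented stability result for the Lanczos Hermitian matrix tridiagonalization process. \emph{SIAM J. Matrix Anal. Appl.} 31, 2010.
\bibitem{PS} C. C. Paige and M. A. Saunders. Solution of sparse indefinite systems of linear equations. \emph{SIAM J. Numer. Anal.} 12, 1975.
\bibitem{PSc} B. N. Parlett and D. S. Scott. The Lanczos algorithm with selective orthogonalization. \emph{Math. Comp.} 33, 1979.
\bibitem{RCR} A. Rudi, R. Camoriano and L. Rosasco. Less is more: Nystr\"om computational regularization. \emph{NIPS}, 2015.
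\bibitem{VY} M. Velikanov and D. Yarotsky. Tight convergence rate bounds for optimization under power law spectral conditions. arXiv:2202.00992.
\bibitem{Weg} F. Wegner. Bounds on the density of states in disordered systems. \emph{Z. Phys. B} 44, 1981.
\bibitem{YPW} Y. Yang, M. Pilanci and M. J. Wainwright. Randomized sketches for kernels: fast and optimal nonparametric regression. \emph{Ann. Statist.} 45, 2017.
\end{thebibliography}
\end{document}
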